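\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assert}{Assertion}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Time-optimal static stabilization of classes of control systems under bounds on the input and its derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a static state feedback can stabilize a plant when the control signal and its first $p$ time derivatives must stay below prescribed values. The benchmark is the best open-loop signal obeying the same bounds at all times. For $p\in\{1,2\}$, we show that a continuous static feedback attains the minimal time exactly, on the whole null controllable region. This holds for controllable single-input linear systems with real eigenvalues of any sign, and more generally for globally Lipschitz cooperative chains. Among controllable single-input linear systems with $p\ge1$ the result is sharp: if an eigenvalue is not real, or if $p\ge3$, some choice of bounds rules out every time-optimal static feedback. We then consider arbitrary $p$, arbitrary bounds, and any stabilizable linear system without eigenvalues of positive real part. We construct a smooth, globally stabilizing static feedback that respects the bounds and whose time to settle in any given ball around the origin is asymptotic to the minimal one as the initial state tends to infinity.
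\end{abstract}

\begin{keyword}
Time-optimal control \sep Static feedback \sep Rate saturation \sep Null controllable region \sep Oscillators.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Actuators are limited in the size of the signal they deliver and in the speed at which they can change it. Under a magnitude bound alone, a linear time-invariant (LTI) plant can be globally stabilized exactly when it is stabilizable and has no eigenvalue of positive real part \cite{Teel,SSY}. Rate bounds have been treated by backstepping, low-gain and dynamic designs \cite{FP,SSS}, and by the controllability function method, which gives finite-time convergence \cite{KS}. Laporte, Chaillet and Chitour showed that a \emph{static} feedback can achieve global stabilization with arbitrary bounds on the control and its first $p$ derivatives. They treated integrator chains and skew-symmetric systems in \cite{LCC1}, and all the above plants in \cite{LCC2}. Their feedback laws meet the bounds by taking gains small enough, and the simulations in \cite{LCC1} show that this is conservative.

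Minimum-time problems with magnitude and rate bounds have long been studied in open loop \cite{SR}. They are usually handled by adding the control and its derivatives to the state, which creates state constraints. The resulting problem is open even for long integrator chains, where optimal controls may chatter \cite{Rob,Wang}. More is known about feedback when no derivative is bounded. Feldbaum's $n$-interval theorem describes the discontinuous optimal synthesis for real eigenvalues \cite{Fel}, and patchy feedback laws are nearly optimal for general systems \cite{AB}. For nonresonant oscillators with a common scalar input, Fedorov and Ovseevich built a discontinuous feedback whose time to reach the origin is asymptotically minimal for large initial states \cite{FO}.

With bounds on derivatives, dynamic programming no longer yields a feedback of the plant state. An open-loop strategy may start from the most favorable actuator position, but afterwards it is tied to its own past. A static feedback must apply the same value at a given state, whether or not that state is the initial one. Part of the slowness of the known static designs could therefore be unavoidable.

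Here we determine when it is. For $p\in\{1,2\}$, that is, for bounds on magnitude, rate and possibly acceleration, a continuous static feedback is \emph{exactly} time-optimal for every controllable single-input LTI system with real eigenvalues, and for a class of nonlinear chains (Theorem~\ref{th1}). For exponentially unstable plants in this class, it stabilizes the whole null controllable region. For controllable single-input LTI systems and $p\geq 1$, both $p\le2$ and the real spectrum are necessary if all bounds are to be covered (Theorem~\ref{th2}). Finally, for every LTI system that bounded feedback can globally stabilize, and for all $p$ and all bounds, a smooth static feedback is time-optimal up to a factor tending to one at infinity, the target being any ball around the origin (Theorem~\ref{th3}). This adds optimality to the general result of \cite{LCC2}. Already for $p=0$, it covers resonances, Jordan blocks and multiple inputs, which the optimality result of \cite{FO} excludes.

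Section~\ref{sec2} contains the definitions and statements, and Section~\ref{sec3} the proofs. Section~\ref{sec4} returns to the two examples of \cite{LCC1}.

\textbf{Notations.} We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\Sph$ for the unit sphere of $\R^n$, and $s_+:=\max\{s,0\}$. GAS means globally asymptotically stable. An \emph{alternation} of a real function is an increasing sequence of points where it takes nonzero values of alternating signs. The function has at most $k$ sign changes if its alternations have at most $k+1$ points.

\section{Statement of the main results}\label{sec2}

\subsection{Problem statement}

Consider $\dot x=f(x,u)$ with $x\in\R^n$, $u\in\R^m$, $f$ globally Lipschitz and $f(0,0)=0$. The main case is
\begin{equation}\label{lti}
\dot x=Ax+Bu .
\end{equation}
Fix an integer $p\ge0$ and positive bounds $R=(R_0,\dots,R_p)$. The admissible signals are
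\[
\U:=\{U\in W^{p,\infty}(\R,\R^m):\ \|U^{(j)}(t)\|\le R_j\text{ a.e., for }0\le j\le p\}.
\]
They are defined on all of $\R$. Thus the initial state of the actuator is free, provided it can be reached without violating the bounds.

For $\rho\ge0$, the $\rho$-settling time of a trajectory is the infimum of the times $T\geq0$ such that $\|x(t)\|\le\rho$ for all $t\ge T$. Let $T^*_\rho(x)$ be its infimum over $U\in\U$ for the initial state $x$. We set $T^*:=T_0^*$ and call $\C:=\{T^*<\infty\}$ the null controllable region.

\begin{defi}\label{def1}
A map $\nu:\Omega\to\R^m$, with $\Omega\subset\R^n$, is a feedback $p$-bounded by $R$ on $\Omega$ if the following holds. From every point of $\Omega$, the equation $\dot x=f(x,\nu(x))$ has a locally absolutely continuous solution $[0,\infty)\to\Omega$, and along each such solution $\nu(x(\cdot))$ agrees a.e.\ with an element of $\U$. The supremum of the $\rho$-settling times of the solutions starting at $x$ is denoted by $T^\nu_\rho(x)$.
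\end{defi}

For $\Omega=\R^n$ and $\nu$ of class $C^p$, this is the notion used in \cite{LCC1,LCC2}, because solutions then extend to all negative times. We always have $T^\nu_\rho\ge T^*_\rho$. The same lower bound applies to any dynamic or time-varying controller whose output lies in $\U$.

\begin{pb}
Find a stabilizing feedback, $p$-bounded by $R$, whose settling time equals the minimal one, or at least is asymptotic to it for large initial states.
\end{pb}

\subsection{Real eigenvalues and cooperative chains}

\begin{defi}
A cooperative chain is a single-input system
\begin{equation}\label{chain}
\dot x_i=f_i(x_{i-1},x_i,x_{i+1}),\quad 1\le i\le n,\qquad x_0:=0,\quad x_{n+1}:=u,
\end{equation}
in which each $f_i$ is globally Lipschitz, vanishes at the origin, is nondecreasing in its first argument, and is strictly increasing in its third.
\end{defi}

A controllable single-input LTI system with real eigenvalues $\lambda_1,\dots,\lambda_n$ is linearly equivalent to the cooperative chain $\dot x_i=\lambda_ix_i+x_{i+1}$.

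\begin{theo}\label{th1}
Consider a cooperative chain, $p\in\{1,2\}$ and any bounds $R$. Then $\C$ is an open neighborhood of the origin, and there is a continuous feedback $\nu$, $p$-bounded by $R$ on $\C$, such that
\[
T_0^\nu(x)=T^*(x)\qquad\text{for all }x\in\C .
\]
Closed-loop solutions are unique in forward time and the origin is Lyapunov stable.
\end{theo}

The feedback is given parametrically in \eqref{feedback}. For $\dot x=u$ and $p=1$, it is $-\sign(x)\min\{R_0,\sqrt{2R_1|x|}\}$. Since convergence takes a finite time, $\nu$ cannot be Lipschitz near the origin.

\begin{remark}\label{rem1}
For a controllable single-input LTI system and $p\ge1$, the set $\C$ contains every state that an admissible signal drives to zero asymptotically. Indeed, $x(t)\to0$ gives $\int_t^{t+s}U\to0$ for each $s$, so $U,\dots,U^{(p-1)}$ tend to zero by uniform continuity. The system with state $(x,U,\dots,U^{(p-1)})$ is controllable, so a small signal completes the transfer in finite time. Hence no admissible controller attracts more states than the feedback of Theorem~\ref{th1}. By \cite{LCC2} or Theorem~\ref{th3}, $\C=\R^n$ when no eigenvalue has positive real part.
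\end{remark}

\subsection{Complex eigenvalues and higher derivatives}

\begin{theo}\label{th2}
Let \eqref{lti} be controllable with $m=1$, and let $p\ge1$. Assume that $A$ has a nonreal eigenvalue or that $p\ge3$. Then there exist bounds $R$ and $\delta>0$ such that every feedback $\nu$ that is $p$-bounded by $R$ on $\C$, continuous or not, satisfies $T_0^\nu(x)>(1+\delta)T^*(x)$ for some $x\in\C$.
\end{theo}

Thus, for such systems and $p\ge1$, a time-optimal static feedback exists for all bounds if and only if the spectrum is real and $p\le2$.

\subsection{General linear systems}

For plants that can be globally stabilized, the loss found in Theorem~\ref{th2} disappears at large distances.

\begin{theo}\label{th3}
Let \eqref{lti} be stabilizable, with any number of inputs and with no eigenvalue of positive real part. For every $p\ge0$ and all bounds $R$, there is a feedback $\nu\in C^\infty(\R^n,\R^m)$, linear near the origin and $p$-bounded by $R$ on $\R^n$, which makes the origin GAS and satisfies
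\[
\lim_{\|x\|\to\infty}\frac{T^\nu_\rho(x)}{T^*_\rho(x)}=1\qquad\text{for every }\rho>0 .
\]
\end{theo}

\begin{remark}
Unlike the laws of \cite{LCC1,LCC2}, this feedback is not given in closed form. We also make no claim about the speed at which the ratio converges.
\end{remark}

\section{Proof of main results}\label{sec3}

In the first two subsections, $m=1$ and time is reversed. Let $\W$ be the set of $w\in\U$ that vanish on $(-\infty,0]$, and let $X(\cdot,w)$ solve $X'=-f(X,w)$ with $X(0)=0$. Since $f(0,u)=0$ only for $u=0$, the admissible trajectories that rest at the origin from time $T$ on are exactly
\begin{equation}\label{rev}
x(t)=X(T-t,w),\qquad U(t)=w(T-t),\qquad w\in\W .
\end{equation}

\subsection{Cooperative chains}

We construct an $n$-parameter family of signals, each of which crosses any other element of $\W$ at most $n-1$ times. This property forces optimality. It is also inherited by restrictions, which is why the optimal control needs no memory.

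\paragraph{Extreme continuations}
The \emph{upper continuation} from time $s_0$ of an admissible signal is the signal $w$ that coincides with it up to $s_0$ and then proceeds as follows.

If $p=1$, then $w(s)=\min\{R_0,w(s_0)+R_1(s-s_0)\}$, and we put $\tau:=s_0$.

If $p=2$, Taylor's formula with step $\pm v'/R_2$ shows that every $v\in\U$ satisfies $|v|+v'^2/(2R_2)\le R_0$. Therefore
\[
v'\le g(v),\qquad g(y):=\min\big\{R_1,\sqrt{2R_2(R_0-y)_+}\big\}.
\]
We take $w''=R_2$ until the first time $\tau\ge s_0$ at which $w'=g(w)$, and $w'=g(w)$ afterwards. This is the familiar profile of acceleration, cruise and braking, see e.g.\ \cite{ZGT}. It is admissible: the bound $w\ge-R_0$ holds because $w'^2/(2R_2)-w$ is constant before $\tau$, and the others hold by construction. Along the initial parabola, $w'-g(w)$ is negative while $w'<0$ and strictly increasing once $w'\ge0$. Hence $\tau-s_0$ depends continuously on $(w,w')(s_0)$. Since $g$ is nonincreasing, the forward flow of $w'=g(w)$ is nonexpansive, so $(w,w')$ depends continuously on these data too.

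Lower continuations are defined by the symmetry $w\mapsto-w$.

Let $w$ be an upper continuation from $s_0$, let $v\in\U$, and put $h:=w-v$. Then $h$ is convex on $[s_0,\tau]$. On $[\tau,\infty)$, once $h$ is nonnegative it stays so. This is clear for $p=1$, and for $p=2$ it holds because $h'\ge g(w)-g(v)\ge0$ wherever $h<0$. We obtain two properties.
\begin{itemize}
\item[(C1)] If $v=w$ up to time $s_0$, then $h\ge0$ everywhere.
\item[(C2)] If $s_0\le t<t'$ and $h(t)>0>h(t')$, then $h>0$ on $[s_0,t]$.
\end{itemize}
For (C2), note that necessarily $t<\tau$ and $h(\min\{t',\tau\})<0$, and use convexity.

For $\xi\in\R^n$, put $\ell(\xi):=\sum_i|\xi_i|$. Starting from $w_0:=0$, let $w_k$ be the continuation of $w_{k-1}$ from time $|\xi_1|+\dots+|\xi_{k-1}|$. It is taken upper, and $\sigma_k:=+$, if $\xi_k\ge0$. It is taken lower, and $\sigma_k:=-$, otherwise. Set
\[
w_\xi:=w_n\in\W,\qquad U_\xi(t):=w_\xi(\ell(\xi)-t)\quad(t\ge0).
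\]
Arcs of length zero have no effect on $U_\xi$. Thus $U_\xi(t)$ is continuous in $(\xi,t)$ and odd in $\xi$. If $\xi\ne0$, then $w_\xi(s)\ne0$ for small $s>0$.

\begin{lem}\label{lem1}
For all $\xi\in\R^n$ and $v\in\W$, the function $w_\xi-v$ has at most $n-1$ sign changes.
\end{lem}

\begin{proof}
We show by induction that the signs of any alternation of $h_k:=w_k-v$ form a subsequence of $(\sigma_1,\dots,\sigma_k)$. For $k=1$ this is (C1).

Let $k\ge2$ and, by symmetry, let $w_k$ be the upper continuation of $w_{k-1}$ from $s_0$. Then $h_{k-1}\le h_k$ by (C1), with equality up to time $s_0$. Take an alternation $(t_i)$ of $h_k$, and delete its last point if $h_k$ is positive there. It suffices to realize the remaining signs with $h_{k-1}$.

The negative points, and the points not exceeding $s_0$, keep their signs for $h_{k-1}$. Suppose that a remaining point $t_i>s_0$ is positive. It is followed by a negative one, so $h_k>0$ on $[s_0,t_i]$ by (C2). All earlier points are then smaller than $s_0$, and there is only one such index $i$. Replacing $t_i$ by $s_0$ gives the required alternation of $h_{k-1}$.
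\end{proof}

The next lemma is a quantitative form of Rolle's theorem. Its proof uses the total positivity of cooperative tridiagonal systems \cite{Sch}.

\begin{lem}\label{lem2}
For each $T>0$ there is a constant $c_T$ with the following property. Let $x,\tilde x$ solve \eqref{chain} on $[0,T]$ with continuous inputs whose difference has at most $n-1$ sign changes, and let $x(T)=\tilde x(T)$. Then
\[
|x_1(t)-\tilde x_1(t)|\le c_T\|x(0)-\tilde x(0)\|,\qquad 0\le t\le T .
\]
\end{lem}

\begin{proof}
Put $z:=x-\tilde x$ and let $h$ be the difference of the inputs. Partial difference quotients give $\dot z=M(t)z+b(t)h(t)e_n$, where $e_n$ is the last coordinate vector. The matrix $M$ is tridiagonal, its off-diagonal entries and $b$ are nonnegative, and all coefficients are measurable and bounded by a Lipschitz constant $c$ of $f$.

Let $\dot Z=MZ$ with $Z(0)=I$. The $k\times k$ minors of the first $k$ columns of $Z$ solve a linear system with nonnegative off-diagonal coefficients, because replacing a row by an adjacent unused row preserves the order of the rows. These minors are therefore nonnegative, and the leading one is at least $e^{-ncT}$. Hence $Z=LV$, with $L$ lower triangular with positive diagonal and $V$ upper triangular with unit diagonal. Both factors are absolutely continuous, $L(0)=I$, and $L,L^{-1}$ are bounded in terms of $n,c,T$.

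The system satisfied by $y:=L^{-1}z$ has the matrix $L^{-1}ML-L^{-1}\dot L=\dot VV^{-1}$. The right side is strictly upper triangular. The left side vanishes above the superdiagonal, on which its entries are $M_{i,i+1}L_{i+1,i+1}/L_{ii}$. With $y_{n+1}:=h$, we obtain
\[
\dot y_i=b_i(t)y_{i+1},\qquad 0\le b_i\le c',\qquad y_i(T)=0\qquad(1\le i\le n),
\]
where $c'$ depends only on $n,c,T$. Moreover $y(0)=z(0)$ and $z_1=L_{11}y_1$.

Let $K:=\max\{1,2c'T\}$. Suppose that $y_i$, with $i\le n$, has an alternation of $i$ points at which $|y_i|\ge\mu>2\|z(0)\|$. These points cut $[0,T]$ into $i+1$ intervals, on which the increments of $y_i$ alternate in sign and exceed $\mu/2$ in modulus. So $y_{i+1}$ has an alternation of $i+1$ points at which $|y_{i+1}|\ge\mu/K$. If $\max|y_1|>2K^{n-1}\|z(0)\|$, then $n$ such steps give an alternation of $h$ with $n+1$ points, which is excluded.
\end{proof}

We will also use the fact that $x_1(\cdot)$ on an interval determines $x_2,\dots,x_n$ and the continuous input on that interval. This follows from \eqref{chain} and the strict monotonicity of the $f_i$.

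\begin{proof}[Proof of Theorem \ref{th1}]
Define the continuous map $\Psi(\xi):=X(\ell(\xi),w_\xi)$.

\emph{Step 1: optimality.} Suppose that $\Psi(\xi)=X(\ell(\xi),v)$ with $v\in\W$ and $\xi\ne0$. By Lemmas~\ref{lem1} and~\ref{lem2}, the two trajectories \eqref{rev} have the same first component. Hence $v=w_\xi$ on $[0,\ell(\xi)]$. A transfer of $\Psi(\xi)$ in a time less than $\ell(\xi)$ would give such a $v$ vanishing near $s=0$, which $w_\xi$ does not. Therefore
\begin{equation}\label{opt}
T^*(\Psi(\xi))=\ell(\xi),
\end{equation}
and $U_\xi$ is the only optimal control on $[0,\infty)$ from $\Psi(\xi)$.

\emph{Step 2: $\Psi$ maps onto $\C$.} We use an antipodal argument in the manner of \cite{HR}. Let $\mathcal B_T:=\{\xi:\ell(\xi)<T\}$. Deform $f$ linearly into the integrator chain. All intermediate systems are cooperative chains, so by \eqref{opt} their maps $\Psi$ do not vanish on $\partial\mathcal B_T$. For the integrator chain $\Psi$ is odd, and by Borsuk's theorem an odd map without zeros on $\partial\mathcal B_T$ has odd degree at $0$. Thus $\deg(\Psi,\mathcal B_T,0)\ne0$ for the original system.

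If $T^*(x)<T$, a trajectory joins $x$ to $0$ inside $\{T^*<T\}$. By \eqref{opt} it avoids the compact set $\Psi(\partial\mathcal B_T)$. The degree is therefore nonzero at all points near $x$, and these points belong to $\Psi(\mathcal B_T)$. Hence $\{T^*<T\}=\Psi(\mathcal B_T)$ is open, and so is $\C=\Psi(\R^n)$.

\emph{Step 3: the feedback.} Put
\begin{equation}\label{feedback}
\nu(\Psi(\xi)):=U_\xi(0)=w_\xi(\ell(\xi)).
\end{equation}
This is well defined by Step 1. On the compact set $\overline{\mathcal B}_T$, the map $\Psi$ is a quotient map onto its image. So $\nu$ is continuous on each open set $\{T^*<T\}$, hence on $\C$.

Let $\varphi(t,x)$ be the optimal trajectory from $x=\Psi(\xi)$. For $t\le\ell(\xi)$ we have $\varphi(t,x)=\Psi(\xi')$, where $\xi'$ lists the signed lengths of the arcs of $w_\xi$ inside $[0,\ell(\xi)-t]$. Thus $U_{\xi'}=U_\xi(t+\cdot)$. It follows that $\varphi$ is a semiflow and that $\nu(\varphi(t,x))=U_\xi(t)$. So $\varphi(\cdot,x)$ solves the closed-loop equation, with an admissible control.

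\emph{Step 4: there are no other solutions.} If $\ell(\tilde\xi)\le\ell(\xi)$, then $U_\xi-U_{\tilde\xi}$ is the time reversal of $w_\xi-v$, where $v\in\W$ is a delayed copy of $w_{\tilde\xi}$. The two lemmas give
\begin{equation}\label{lip}
|\varphi_1(t,x)-\varphi_1(t,\tilde x)|\le c_T\|x-\tilde x\|\qquad\text{for }t\ge0,\ \ x,\tilde x\in\{T^*<T\}.
\end{equation}
We now apply the usual uniqueness argument for Lipschitz semigroups to this one component. Let $y:[0,t_1]\to\C$ be a closed-loop solution, and choose $T$ such that $y$ stays in $\{T^*<T\}$. As $\nu$ is continuous, $y(t+\eps)-\varphi(\eps,y(t))=o(\eps)$ when $\eps\downarrow0$. Fix $s\ge t_1$. By \eqref{lip} and the semiflow property, the continuous function $t\mapsto\varphi_1(s-t,y(t))$ has zero right derivative, so it is constant. The optimal trajectories from $y(t_1)$ and from $\varphi(t_1,y(0))$ therefore have the same first component, which gives $y(t_1)=\varphi(t_1,y(0))$.

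Finally, the sets $\{T^*<T\}$ are forward invariant neighborhoods of the origin that shrink to it as $T\to0$. This proves stability.
\end{proof}

\subsection{Complex eigenvalues and higher derivatives}

Here $X(T,w)=-\int_0^Te^{A(s-T)}Bw(s)\,ds$. The set $\W$ is convex, and compact for locally uniform convergence. So the sets $\C_T:=X(T,\W)$ are convex, compact, and continuous in $T$. For $T'<T$ we have $\C_{T'}\subset\operatorname{int}\C_T$: delay the signal by $T-T'$, add small smooth signals supported in $(0,T-T')$, and use controllability. In particular, $T^*=T$ on $\partial\C_T$.

Let $E$ be the space of functions $s\mapsto\ip{\eta}{e^{As}B}$, $\eta\in\R^n$. It is the solution space of the scalar differential equation with the same characteristic polynomial as $A$. Call $w$ \emph{extremal at $T$} if it maximizes $\int_0^T\phi w$ over $\W$ for some nonzero $\phi\in E$. This means that $X(T,w)\in\partial\C_T$. Consider the following property of $(E,\W)$.
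\begin{itemize}
\item[(P)] For every $T>0$ and every nonzero $\phi\in E$, some maximizer of $\int_0^T\phi w$ is extremal at all $T'\in(0,T)$.
\end{itemize}

\begin{assert}\label{as1}
Suppose that for each $\delta>0$ some feedback $p$-bounded by $R$ on $\C$ satisfies $T_0^\nu\le(1+\delta)T^*$. Then {\rm(P)} holds.
\end{assert}

\begin{proof}
Given $\phi$ and $T$, let $x\in\partial\C_T$ be the image of a maximizer. A closed-loop solution from $x$ has the form $X(T_\delta-t,w_\delta)$, where $T_\delta\in[T,(1+\delta)T]$ is its settling time. Its tails are solutions too, so $T^*(X(T',w_\delta))\ge T'/(1+\delta)$ for $T'<T$.

Let $w$ be a limit point of $w_\delta$ as $\delta\to0$. Then $X(T,w)=x$, so $w$ is a maximizer. If $X(T',w)$ were interior to $\C_{T'}$, a neighborhood of it would lie in $\C_{T''}$ for some $T''<T'$. This contradicts the last inequality.
\end{proof}

An \emph{obstruction} for $(E,\W)$ consists of a nonzero $\phi\in E$ and times $0<T'<T$ such that the maximizer of $\int_0^T\phi w$ is unique on $[0,T]$ and is not extremal at $T'$.

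\begin{assert}\label{as2}
Let $(E,\W)$ have an obstruction. Let $E_k$ have bases converging locally uniformly to a basis of $E$. Let $\W_k$ be obtained from $\W$ by also bounding by $k$ a fixed finite number, possibly zero, of further derivatives. Then {\rm(P)} fails for $(E_k,\W_k)$ when $k$ is large.
\end{assert}

\begin{proof}
Mollification with kernels supported in $[0,\eps]$ shows that every element of $\W$ is a uniform limit of elements of $\W_k$. Choose $\phi_k\in E_k$ tending to $\phi$. If (P) held along a subsequence, some maximizers $w_k$ for $\phi_k$ at $T$ would also be maximizers at $T'$ for functions $\tilde\phi_k\in E_k$ with unit coordinate vectors. A limit point of $(w_k,\tilde\phi_k)$ would contradict the obstruction.
\end{proof}

\begin{assert}\label{as3}
If $A$ has a nonreal eigenvalue and $p=1$, there is an obstruction for suitable bounds.
\end{assert}

\begin{proof}
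Let $\omega>0$ be the largest imaginary part of an eigenvalue. Let $\mathcal Q$ be spanned by the functions $s^je^{as}$, where $a+i\omega$ is an eigenvalue of multiplicity greater than $j$. Put $d:=\dim\mathcal Q$.

Suppose that $\tilde\phi\in E$ vanishes at $l\pi/\omega$ for $l=1,\dots,n$. By the Cayley--Hamilton theorem it does so for all $l\ge1$. Since $\lambda\mapsto e^{\lambda\pi/\omega}$ is injective on $-\omega<\operatorname{Im}\lambda\le\omega$, it follows that $\tilde\phi\in\mathcal Q\sin\omega s$.

A nonzero element of $\mathcal Q$ has at most $d-1$ real zeros, counted with multiplicity. Choose one, $q$, with $d-1$ distinct zeros in $(0,\pi/\omega)$. Set $\phi:=q\sin\omega s$ and $T:=(n+3/2)\pi/\omega$. The zeros $z_1<\dots<z_k$ of $\phi$ in $(0,T)$ are simple, and only the multiples of $\phi$ in $E$ vanish at $z_1,\dots,z_{k-1}$.

Take $R_0=1$ and $R_1=1/\eps$ with $\eps$ small. Choose intervals $J_i$ of length $2\eps$, with $z_i$ in their interiors, such that $\int_{J_i}\phi=0$. Let $w\in\W$ be affine on $[0,\eps]$ and on each $J_i$, equal to $\sign\phi$ on the rest of $[0,T]$, and constant afterwards.

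Let $v\in\W$ and $h:=w-v$. On $[0,T]\setminus\bigcup J_i$ we have $\phi h\ge0$. On $J_i$, the function $h$ is monotone in the direction in which $\phi$ crosses zero, so $\int_{J_i}\phi h=\int_{J_i}\phi\,(h-h(z_i))\ge0$. If $\int_0^T\phi h=0$, then $h$ vanishes off the $J_i$, and by monotonicity on them too. Thus $w$ is the unique maximizer.

Suppose that $w$ is a maximizer at $T':=z_k$ for some $\tilde\phi\ne0$. Each ramp $J_i$ can be translated in either direction. Hence $\int_{J_i}\tilde\phi=0$ for $i<k$, and $\int_{J_k\cap[0,z_k]}\tilde\phi=0$. As $\eps\to0$, the averages over $J_1,\dots,J_{k-1}$ tend to the evaluations at $z_1,\dots,z_{k-1}$, which have rank $n-1$. For small $\eps$, the first conditions therefore make $\tilde\phi$ a multiple of $\phi$. The last condition then fails, since $\phi$ has constant sign on that interval.
\end{proof}

\begin{assert}\label{as4}
If $E$ is the space of polynomials of degree less than $n$ and $p=3$, there is an obstruction for suitable bounds.
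\end{assert}

\begin{proof}
Take $R_1=R_2=2$ and $R_3=1$; the bound $R_0$ is chosen below. Put $c:=2+\sqrt2$. Let $w_*\in C^2$ vanish for $s\le0$, with $w_*'''$ equal to $1$, $-1$, $1$ on $(0,1)$, $(1,c)$, $(c,\infty)$ respectively. It increases to a maximum at $c$, where $w_*''=-\sqrt2$. It then decreases to the minimum $1-2\sqrt2/3>0$, reached at $c+2\sqrt2$. Up to that time, $|w_*'|\le1$ and $|w_*''|\le\sqrt2$. We build a maximizer close to $w_*$.

\emph{The switching function.} Let $T:=c+\eps$, $s_i:=i\eps$ for $i<n$, $s_n\in[1/2,3/2]$, and $P(s):=\prod_{i\le n}(s-s_i)$. Let $q\in E$ interpolate $(c-s)^2/(T-s)^3$ at $s_1,\dots,s_n$. Then
\[
(T-s)^3q(s)-(c-s)^2=P(s)\mu(s),\qquad\deg\mu\le2 .
\]
The polynomials $q$ and $\mu$ are continuous in $(\eps,s_n)$ up to $\eps=0$, where the interpolation is of Hermite type. At $\eps=0$ we have $(c-s)q(s)=1-P(s)/P(c)$. Hence, at $\eps=0$, $q(c)=P'(c)/P(c)>0$ and $\mu(s)=-(c-s)^2/P(c)$.

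For small $\eps>0$, it follows that $q>0$ on $[c,T]$ and that $\mu$ is a strictly concave quadratic with $\mu(c)>0$. So $\mu$ has exactly one zero $s_{n+1}<c$, which is continuous in $s_n$ and tends to $c$ uniformly as $\eps\to0$. Consequently
\[
\psi(s):=(T-s)^3q(s)-(c-s)_+^2
\]
vanishes in $(0,T)$ only at $s_1,\dots,s_{n+1}$, changes sign at each of these points, and is positive after $s_{n+1}$.

\emph{The maximizer.} Let $w\in C^2$ vanish for $s\le0$, with $w'''=\sign\psi$ on $(0,T)$ and $w'''=1$ afterwards. As $\eps\to0$, $w'(c)$ tends to $c^2/2-(c-s_n)^2$ uniformly in $s_n$. This limit changes sign at $s_n=1$. We may thus choose $s_n=s_n(\eps)\to1$ such that $w'(c)=0$, and then $w\to w_*$ locally in $C^2$.

Fix a small $\eps$ and put $R_0:=w(c)$. Up to the next zero $c'=c+2|w''(c)|>T$ of $w'$, we have $|w'|,|w''|<2$ and $|w|\le R_0$, with equality only at $c$. Replacing $w$ after $c'$ by its mirror image about $c'$ gives $w\in\W$.

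Let $\phi:=-((T-s)^3q)'''$, a nonzero element of $E$. For $v\in\W$ and $h:=w-v$, integration by parts gives
\[
\int_0^T\phi h=\int_0^T(T-s)^3q\,h'''=\int_0^T\psi h'''+2h(c).
\]
Both terms are nonnegative, and the first vanishes only if $h=0$ on $[0,T]$. Thus $w$ is the unique maximizer.

\emph{It is not extremal at $T'=2$.} Let $\tilde w:=w-(s-s_{n+1})_+^3/3$ on $(-\infty,c]$, which removes the switch at $s_{n+1}$. Its derivative has a simple zero in $(s_{n+1},c)$, and up to that zero the bounds of orders $0,1,2$ hold strictly. These facts persist if $\tilde w'''$ is perturbed slightly on $(0,2)$ within $[-1,1]$. Reflection about the perturbed zero then gives an element of $\W$.

For a nonzero $\tilde\phi\in E$, there is a nonzero $\tilde q\in E$ such that $\int_0^2\tilde\phi v=\int_0^2(2-s)^3\tilde q\,v'''$ for all $v\in\W$. If $w$ maximized this functional, the above perturbations would force $w'''=\sign\tilde q$ a.e.\ on $(0,2)$. But $w'''$ changes sign $n$ times there, and $\deg\tilde q<n$.
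\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Assertion~\ref{as1}, it suffices to find bounds for which (P) fails. If $A$ has a nonreal eigenvalue, combine Assertions~\ref{as3} and~\ref{as2} with $E_k=E$.

If $p\ge3$, let $E_k:=\{\phi(\cdot/k):\phi\in E\}$. This is the solution space associated with $A/k$, so its basis with canonical initial data tends to $(s^j/j!)_{j<n}$. By Assertions~\ref{as4} and~\ref{as2}, (P) fails for some $(E_k,\W_k)$. Undoing the time scaling restores $E$ and multiplies the bound of order $j$ by $k^j$.
\end{proof}

\subsection{General linear systems}

As in \cite{FO}, we use the support function of the limit shape of the null controllable sets, and we lower the amplitude of the control near the origin. The sign function used there is replaced by a smooth function whose derivatives along the free rotation obey the bounds.

\paragraph{Reduction}
For a smooth GAS closed loop, $T^\nu_\rho$ is bounded on compact sets, so $T^\nu_\rho-T^\nu_{\rho'}$ is bounded for $\rho,\rho'>0$. Also $T^*_\rho(x)\to\infty$ as $\|x\|\to\infty$. The statement is therefore invariant under linear changes of coordinates.

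Write $A=\operatorname{diag}(A_s,A_c)$, with $A_s$ Hurwitz and the spectrum of $A_c$ imaginary. The $x_c$-subsystem is controllable. Suppose the theorem holds for it, and apply its feedback to the whole system, with $\nu=0$ if there is no $x_c$. The resulting cascade is GAS. Under admissible signals, $x_s(t)-e^{tA_s}x_s(0)$ is uniformly bounded. Comparison with a nearly optimal signal thus shows that the closed-loop $x_s(t)$ lies in a fixed ball for $t\ge T^*_\rho(x)+1$. For each $\eps>0$, the component $x_c(t)$ lies in a fixed ball for $t\ge(1+\eps)T^*_\rho(x)+C_\eps$. Settling then takes a bounded additional time. We may therefore assume that $(A,B)$ is controllable with imaginary spectrum.

\paragraph{Scaling}
In real Jordan coordinates, $A=S+N$ with $S$ skew-symmetric, $N$ nilpotent and $SN=NS$. There is an $S$-invariant orthogonal decomposition $\R^n=V_1\oplus V_2\oplus\cdots$ with $NV_k=V_{k+1}$. Let $\Pi$ be the orthogonal projection onto $V_1$, let $\Delta$ act as multiplication by $k$ on $V_k$, and put $D_T:=T^\Delta$. Then
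\begin{equation}\label{scal}
D_T^{-1}ND_T=N/T,\qquad B_T:=TD_T^{-1}B=B_\infty+O(1/T),\qquad B_\infty:=\Pi B .
\end{equation}
The pair $(S|_{V_1},B_\infty)$ is a quotient of $(A,B)$, so it is controllable. Since the spaces $N^kV_1$ span $\R^n$, the polynomial $t\mapsto\Pi e^{-tN^\top}\eta$ is nonzero for every $\eta\ne0$.

Let $G$ be the closure of $\{e^{tS}:t\in\R\}$, with Haar probability measure $dg$. This torus commutes with $N$, $N^\top$ and $\Delta$. By the Kronecker--Weyl theorem, $\frac1L\int_0^L\theta(e^{tS})\,dt\to\int_G\theta\,dg$ for continuous $\theta$, uniformly over bounded equicontinuous families. Define
\[
H_L(\eta):=\sup_{U\in\U}\frac1L\int_0^L\ip{e^{tS}\eta}{B_\infty U(t)}\,dt,\qquad H:=\limsup_{L\to\infty}H_L,
\]
\[
h_*(\eta):=\int_0^1H(e^{-tN^\top}\eta)\,dt .
\]
The $H_L$ are seminorms with a common Lipschitz constant. So $H$ is a seminorm, and $(H_L-H)_+\to0$ uniformly on bounded sets. Moreover $H$ depends only on $\Pi\eta$, and it is $G$-invariant because $\U$ is invariant under time shifts. Thus $h_*$ is a $G$-invariant seminorm, and
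\begin{equation}\label{hstar}
h_*(D_T\eta)=\int_0^TH(e^{-tN^\top}\eta)\,dt,\qquad h_*(e^{sN^\top}\eta)=\int_{-s}^{1-s}H(e^{-tN^\top}\eta)\,dt .
\end{equation}

\begin{lem}\label{lem3}
Fix $\rho>0$. If an admissible trajectory from $x$ satisfies $\|x(T)\|\le\rho$, then $\ip{\eta}{D_T^{-1}x}\le h_*(\eta)+o(1)$ as $T\to\infty$, uniformly in the trajectory and in $\|\eta\|\le1$.
\end{lem}

\begin{proof}
Variation of constants and \eqref{scal} give
\[
\ip{\eta}{D_T^{-1}x}=-\frac1T\int_0^T\ip{e^{tS}e^{-tN^\top/T}\eta}{B_\infty U(t)}\,dt+O(1/T).
\]
Cut $[0,T]$ into intervals $[t_0,t_0+L]$ and a shorter remainder, and freeze $e^{-tN^\top/T}$ on each interval. The total error is $O(L/T)$. Each interval contributes at most $\frac LTH_L(e^{t_0S}e^{-t_0N^\top/T}\eta)$. For $L$ large, this is at most $\frac LT(H(e^{-t_0N^\top/T}\eta)+\eps)$. These terms form a Riemann sum for $h_*(\eta)+\eps$.
\end{proof}

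For smooth $F:\Sph\to\R^m$, put
\[
\partial_SF(\eta):=\frac{d}{dt}F(e^{tS}\eta)\Big|_{t=0},\qquad M_F(\eta):=\int_G\ip{g\eta}{B_\infty F(g\eta)}\,dg .
\]
Let $\mathcal F$ be the convex set of those $F$ that satisfy $\|\partial_S^jF\|<R_j$ on $\Sph$ for $0\le j\le p$. The next lemma shows that, on average, such memoryless laws do as well as arbitrary signals.

\begin{lem}\label{lem4}
For each $\eps>0$ there is $F\in\mathcal F$ with $M_F>H-\eps$ on $\Sph$.
\end{lem}

\begin{proof}
Fix $\eta_0\in\Sph$ and $\delta>0$, and put $\eta_t:=e^{tS}\eta_0$. Let $K(\eta,\eta')\ge0$ be a smooth function of $\|\eta-\eta'\|^2$ that vanishes for $\|\eta-\eta'\|\ge\delta$. Normalize it so that $\int_GK(\eta,g\eta_0)\,dg=1$ for $\eta=\eta_0$, and hence for all $\eta\in G\eta_0$. For $U\in\U$, define
\[
F_L(\eta):=\frac1L\int_0^LK(\eta,\eta_t)U(t)\,dt .
\]
We have $\partial_SK(\cdot,\eta_t)=-\frac d{dt}K(\cdot,\eta_t)$. Integration by parts therefore gives, for $j\le p$,
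\[
\partial_S^jF_L(\eta)=\frac1L\int_0^LK(\eta,\eta_t)U^{(j)}(t)\,dt+O(1/L).
\]
Thus $\|\partial_S^jF_L\|\le R_j+o(1)$ on $G\eta_0$, uniformly in $U$. Next, $\int_GK(g\eta_0,\eta_t)\,g\eta_0\,dg$ is within $\delta$ of $\eta_t$, so
\[
M_{F_L}(\eta_0)\ge\frac1L\int_0^L\ip{\eta_t}{B_\infty U(t)}\,dt-\delta\|B_\infty\|R_0 .
\]
Take $\delta$ small, and then choose a large $L$ and a signal $U$ for which this time average exceeds $H(\eta_0)-\delta$. The function $(1-\delta)F_L$ satisfies all the required strict inequalities on $G\eta_0$, hence on a $G$-invariant neighborhood of it.

Cover $\Sph$ by finitely many such neighborhoods, and combine the corresponding functions with a smooth $G$-invariant partition of unity. Multiplication by invariant functions commutes with $\partial_S$ and with $F\mapsto M_F$, so the inequalities persist.
\end{proof}

Let $h$ be positive and smooth on $\R^n\setminus\{0\}$, positively homogeneous of degree one and $G$-invariant, with $\nabla^2h(\eta)$ positive definite on $\eta^\perp$. It is the support function of a smooth strictly convex body, whose boundary is parametrized by $\nabla h|_\Sph$. We call $(h,F)$ a \emph{strict pair} if $F\in\mathcal F$ and
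\begin{equation}\label{pair}
\ip{\eta}{\Delta\nabla h(\eta)}>0,\qquad\ip{\eta}{(N+\Delta)\nabla h(\eta)}<M_F(\eta)\qquad\text{on }\Sph .
\end{equation}
Strict pairs form a convex set.

\begin{lem}\label{lem5}
There are strict pairs $(h_k,F_k)_{k\ge0}$ such that $F_0$ is a linear function of $\nabla h_0$ and $h_k\to h_*$ uniformly on $\Sph$. Moreover, $H(\eta)>0$ whenever $\Pi\eta\ne0$, so $h_*>0$ on $\Sph$.
\end{lem}

\begin{proof}
The first pair comes from a weighted Gramian, as in the controllability function method \cite{KS}. The matrix $Q:=\int_GgB_\infty B_\infty^\top g^\top dg$ is positive definite on $V_1$ and zero on $V_1^\perp$. Put
\[
\Gamma(t):=e^{-tN}Qe^{-tN^\top},\qquad W:=\int_0^1(1-t)^2\,\Gamma(t)\,dt .
\]
Then $W$ is positive definite and commutes with $G$. We have $N\Gamma+\Gamma N^\top=-\Gamma'$. Differentiating $D_T\Gamma(t)D_T=T^2\Gamma(tT)$ at $T=1$ gives $\Delta\Gamma+\Gamma\Delta=2\Gamma+t\Gamma'$. Integration by parts now yields
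\[
\Delta W+W\Delta=\int_0^1(1-t^2)\Gamma\,dt>0,\qquad(N+\Delta)W+W(N+\Delta)^\top=Q-W .
\]
Set $h_0:=\delta\ip{\eta}{W\eta}^{1/2}$ and $F_0:=B_\infty^\top W^{-1}\nabla h_0$. Then $M_{F_0}=\delta\ip{\eta}{Q\eta}\ip{\eta}{W\eta}^{-1/2}$, so \eqref{pair} holds. For small $\delta$ we also have $F_0\in\mathcal F$. Taking $U(t)=F_0(e^{tS}\eta)$ gives $H\ge M_{F_0}$ on $\Sph$, which proves the last claim.

By \eqref{hstar}, at almost every $\eta\in\Sph$,
\begin{equation}\label{weak}
\ip{\eta}{\Delta\nabla h_*(\eta)}=H(e^{-N^\top}\eta)\ge0,\qquad\ip{\eta}{(N+\Delta)\nabla h_*(\eta)}=H(\eta).
\end{equation}
Let $\tilde h(\eta)$ be the average of $h_*(O\eta)$ over $O\in SO(n)$, with respect to a smooth conjugation-invariant probability density supported near the identity. This function is convex, homogeneous, $G$-invariant and smooth off the origin. Its gradient is the average of $O^\top\nabla h_*(O\eta)$, and $\nabla h_*$ is bounded. So, if the support is small enough, $\tilde h$ is within $\eps$ of $h_*$ on $\Sph$ and satisfies \eqref{weak} everywhere on $\Sph$ up to errors of at most $\eps$.

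Let $\tilde F$ be given by Lemma~\ref{lem4}. For each $\theta\in(0,1)$, the pair $(1-\theta)(\tilde h,\tilde F)+\theta(h_0,F_0)$ is strict when $\eps$ is small enough. Let $\theta$ and $\eps$ tend to zero accordingly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Step 1: the feedback.} Let $1\le r_0<r_1<\cdots$ have gaps of at least one, and put $\eps_k:=e^{-r_k}+(r_{k+1}-r_k)^{-1}$. Below, $O_k$ refers to bounds that depend on $k$ and on the pairs of Lemma~\ref{lem5}, but not on the sequence $(r_i)$. We will require each $\eps_k$ to be smaller than finitely many positive constants of this kind. All these requirements hold if $r_0$ is large and $(r_k)$ increases fast enough. Put $I_0:=(-\infty,r_1]$ and $I_k:=[r_k,r_{k+1}]$ for $k\ge1$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Let $(h^r,F^r):=(h_0,F_0)$ for $r\le r_0$. For $r\in[r_k,r_{k+1}]$, let
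\[
(h^r,F^r):=(1-\chi)(h_k,F_k)+\chi\,(h_{k+1},F_{k+1}),\qquad\chi=\chi\Big(\frac{r-r_k}{r_{k+1}-r_k}\Big).
\]
Fix also a smooth $\beta$ with $0\le\beta'\le1$, such that $\beta(s)=-1$ for $s\le-2$ and $\beta(s)=s$ for $s\ge0$. Put
\[
T(r):=e^{r_0+\beta(r-r_0)},\qquad a(r):=e^r/T(r)\le1 .
\]
Thus $T=e^r$ and $a=1$ for $r\ge r_0$, while $T$ is constant for $r\le r_0-2$. On $I_k$ we have $1/T\le e\,\eps_k$. For $(r,\eta)\in\R\times\Sph$, define
\begin{equation}\label{nu3}
\Xi(r,\eta):=a(r)D_{T(r)}\nabla h^r(\eta),\qquad\nu(\Xi(r,\eta)):=-a(r)F^r(\eta),
\end{equation}
and set $\nu(0):=0$.

We check that $\Xi$ is a diffeomorphism onto $\R^n\setminus\{0\}$. Write $\beta'$ for $\beta'(r-r_0)$. The map $(aD_T)^{-1}d\Xi$ sends $(\psi,Y)\in\R\times\eta^\perp$ to
\begin{equation}\label{diff}
\big[(1-\beta'+\beta'\Delta)\nabla h^r+\partial_r\nabla h^r\big]\psi+\nabla^2h^r\,Y .
\end{equation}
The inner product of this vector with $\eta$ is $\kappa\psi$, where
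\[
\kappa:=(1-\beta')h^r+\beta'\ip{\eta}{\Delta\nabla h^r}+\partial_rh^r .
\]
On $I_k$ we have $\partial_rh^r=O_k(\eps_k)$. For small $\eps_k$, \eqref{pair} therefore gives $\kappa>0$ and $1/\kappa=O_k(1)$. So \eqref{diff} is invertible, with inverse $O_k(1)$.

The map $\Xi(r,\cdot)$ parametrizes the boundary of the convex body with support function $\zeta\mapsto a\,h^r(D_T\zeta)$. Because $\kappa>0$, this function is strictly increasing in $r$ for $\zeta\neq0$, and its limits are $0$ and $\infty$. These boundaries thus partition $\R^n\setminus\{0\}$, which proves the claim. For $r\le r_0-2$, the feedback \eqref{nu3} is a fixed linear function of $x$. Hence $\nu$ is smooth on $\R^n$. It is bounded, so solutions exist for all $t\in\R$.

\emph{Step 2: the bounds.} Since $\Xi(r,g\eta)=g\,\Xi(r,\eta)$ for $g\in G$, it follows from \eqref{scal} that the closed loop reads
\begin{equation}\label{polar}
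\dot r=\frac{\psi(r,\eta)}{T},\qquad\dot\eta=S\eta+\frac{Y(r,\eta)}{T}.
\end{equation}
Here $(\psi,Y)$ is the preimage of $N\nabla h^r-B_TF^r$ under \eqref{diff}. In particular,
\[
\psi=\ip{\eta}{N\nabla h^r-B_TF^r}/\kappa .
\]
For $r\le r_{k+2}$, the functions $\psi,Y,a,F^r$ and their derivatives up to order $p+1$ are $O_k(1)$. Those of $1/T$ are $O(1/T)$. Differentiating $U=-aF^r$ along \eqref{polar} gives
\[
U^{(j)}=-a\,\partial_S^jF^r(\eta)+O_k(\eps_k)\qquad\text{for }r\in I_k,\ 0\le j\le p .
\]
Since $F_k,F_{k+1}\in\mathcal F$ and $a\le1$, we obtain $\|U^{(j)}\|\le R_j$ for small $\eps_k$. Thus $\nu$ is $p$-bounded by $R$.

\emph{Step 3: stability and speed.} The function $\kappa$ is $G$-invariant. For $r\in I_k$, the average of $\psi$ over $G$ is therefore
\[
\bar\psi=\big(\ip{\eta}{N\nabla h^r}-M_{F^r}+O_k(\eps_k)\big)/\kappa .
\]
On $[r_k,r_{k+1}]$ we have $\kappa=\ip{\eta}{\Delta\nabla h^r}+O_k(\eps_k)$. By \eqref{pair}, there are constants $\gamma_k>0$, independent of $(r_i)$, such that for small $\eps_k$,
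\[
\bar\psi\le-3\gamma_0\quad\text{for }r\le r_0,\qquad\bar\psi\le-1-3\gamma_k\quad\text{for }r\in[r_k,r_{k+1}].
\]
By the Kronecker--Weyl theorem and the bounds of Step 2, there is $L_k\ge1$, independent of $(r_i)$, such that the mean of $\psi(r,e^{tS}\eta)$ over $[0,L_k]$ is within $\gamma_k$ of $\bar\psi(r,\eta)$ for all $r\in I_k$ and $\eta\in\Sph$.

Consider a solution with $r(0)\in I_k$, and put $\hat T:=T(r(0))$. For small $\eps_k$, \eqref{polar} shows that on $[0,L_k]$ we have $|r(t)-r(0)|\le1$, and that the solution stays within $O_k(1/\hat T)$ of $(r(0),e^{tS}\eta(0))$. Hence
\[
r(L_k)-r(0)\le\frac{L_k}{\hat T}\big(\bar\psi(r(0),\eta(0))+\gamma_k+O_k(\eps_k)\big).
\]
For small $\eps_k$ this yields
\[
e^{r(L_k)}\le e^{r(0)}-L_k\ \ \text{if }r(0)\ge r_0,\qquad r(L_0)\le r(0)-\gamma_0e^{-r_0}\ \ \text{if }r(0)\le r_0 .
\]
Iterate over successive intervals of this kind. We obtain $r(t)\le r(0)+1$ for all $t\geq0$, and $r(t)\to-\infty$, so the origin is GAS. The first inequality also shows that the compact region $r\le r_0$, origin included, is reached by time $e^{r(0)}$. Therefore
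\begin{equation}\label{upper}
T^\nu_\rho(\Xi(r,\eta))\le e^r+C_\rho .
\end{equation}

\emph{Step 4: no signal is asymptotically faster.} Fix $\theta\in(0,1)$. Let $x=\Xi(r,\eta)$ with $T=e^r$ large, and suppose that $T^*_\rho(x)<\theta T$. Lemma~\ref{lem3}, applied at time $\theta T$ with the vector $D_\theta\eta$, gives
\[
h^r(\eta)=\ip{\eta}{D_T^{-1}x}=\ip{D_\theta\eta}{D_{\theta T}^{-1}x}\le h_*(D_\theta\eta)+o(1).
\]
But $h^r\to h_*$ uniformly on $\Sph$. By \eqref{hstar} and Lemma~\ref{lem5},
\[
h_*(\eta)-h_*(D_\theta\eta)=\int_\theta^1H(e^{-tN^\top}\eta)\,dt
\]
has a positive minimum on $\Sph$. This is a contradiction for large $r$, uniformly in $\eta$. Thus $T^*_\rho(x)\ge\theta e^r$ for large $\|x\|$. Together with \eqref{upper} and $T^*_\rho\le T^\nu_\rho$, this shows that both settling times are asymptotic to $e^r$.
\end{proof}

\section{Examples}\label{sec4}

\subsection{The triple integrator}

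Take $p=2$ and $R=(2,20,18)$, as in \cite{LCC1}. By Theorem~\ref{th1} and Remark~\ref{rem1}, a time-optimal feedback on $\R^3$ is $\nu(x)=w_\xi(\ell(\xi))$, where $\xi\in\R^3$ is any solution of
\[
x_i=(-1)^i\int_0^{\ell(\xi)}\frac{(\ell(\xi)-s)^{3-i}}{(3-i)!}\,w_\xi(s)\,ds,\qquad i=1,2,3 .
\]
From $(x_1,0,0)$, the minimal time under the magnitude bound alone is $(16|x_1|)^{1/3}$. Convolving the bang-bang control with a fixed, sufficiently wide smooth probability density of compact support in $[0,\infty)$ makes it admissible and preserves the transfer. So $\nu$ reaches the origin in time $(16|x_1|)^{1/3}+O(1)$. From the same states, the nested saturations of \cite{LCC1} keep $x_2$ in an interval independent of $x_1$, and their settling time grows at least linearly in $|x_1|$.

\subsection{The harmonic oscillator}

Take $\dot x_1=5x_2$, $\dot x_2=-5x_1+u$, with $p=1$ and $R=(2,2)$, again as in \cite{LCC1}. Here $N=0$ and $h_*=H$. For $U\in\U$,
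\[
\frac1L\int_0^L\cos(5t+\theta)\,U\,dt=-\frac1{5L}\int_0^L\sin(5t+\theta)\,\dot U\,dt+O(1/L)\le\frac4{5\pi}+O(1/L).
\]
A triangular wave of slope $\pm2$ and amplitude $\pi/5<2$ attains this bound. Hence $h_*(\eta)=4\|\eta\|/(5\pi)$. Both the minimal settling time and that of the feedback \eqref{nu3} are therefore asymptotic to $5\pi\|x\|/4\approx3.93\,\|x\|$. For the feedback $-\beta x_2/\sqrt{1+\|x\|^2}$ with $\beta=(\sqrt{41}-5)/4$ used in \cite{LCC1}, averaging gives $2\|x\|/\beta\approx5.70\,\|x\|$.

\end{document}
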